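\documentclass[leqno,12pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{example}{Example}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\tr}{tr}
\newcommand{\pf}{\noindent{\bf Proof.} }
\newcommand{\eop}{\hfill$\Box$\medskip}

\begin{document}

\title{Spreading and collapse of optimal designs\\ with respect to non-informative priors}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Optimality criteria based on the Jeffreys and the Berger-Bernardo prior are intended for nonlinear experiments in which little is known about the parameters. They are in general not concave, and their global maximizers are largely unknown. We describe these maximizers when the range of a location or log-scale parameter becomes large. For the Jeffreys prior there is a sharp threshold in the number of parameters. In models whose information decays away from the location, the rescaled optimal design converges to the uniform distribution if there is one parameter, and to the density $\cos^2(\pi s/2)$ if there are two. With three or more parameters it collapses onto a bounded window and carries exponentially little information on the rest of the range. For normal regression we show that the collapse also occurs for the exact expected Kullback-Leibler distance. In contrast, the Berger-Bernardo criterion with the location as parameter of interest yields the uniform limit in every dimension. We also determine the limiting optimal designs for the EMAX, the sigmoid EMAX and a compartment model.
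\end{abstract}

\section{Introduction}\label{sec1}

In a nonlinear model the best experiment depends on the parameters which it is meant to estimate. Locally optimal designs replace these parameters by a guess [see Chernoff (1953)], and Bayesian optimal designs average over a prior [see Chaloner and Larntz (1989) or Chaloner and Verdinelli (1995)]. If neither a guess nor a prior is available, a uniform prior is often used, but the result then depends on the parametrization [see Bornkamp (2012)]. An invariant alternative is to let the design generate its own non-informative prior and to maximize the expected Kullback-Leibler distance between prior and posterior. For the Jeffreys prior this leads to the criterion $\int|M(\xi,\theta)|^{1/2}d\theta$, where $M(\xi,\theta)$ is the information matrix of the design $\xi$ [see Polson (1992) and Firth and Hinde (1997a,b)]. Burghaus and Dette (2013) derived the corresponding criterion for the reference prior of Berger and Bernardo (1992), and proposed both as a way of designing without prior knowledge.

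Whether the resulting designs actually protect against a lack of knowledge has remained unclear. The criteria are in general not concave, so that the equivalence theorem gives only a necessary condition. Burghaus and Dette (2013) found the best saturated designs for heteroscedastic polynomials, and computed three-point designs satisfying the necessary condition for the EMAX and a compartment model on narrow parameter ranges. For logistic regression with a given design matrix, Dowty (2014) obtained bounds on the Jeffreys criterion. For the classical Bayesian and maximin criteria, Braess and Dette (2007) proved that the number of support points grows without bound as the parameter range increases. One might therefore expect that designs based on non-informative priors also spread over a growing range.

In this paper we show that this is true or false depending on the number of parameters. Let a location parameter vary in $[-L,L]$, where $L\to\infty$, and let $d$ be the number of parameters which can only be estimated from observations near this location. If $d=1$, the optimal design with respect to the Jeffreys prior spreads according to an explicit law. If all parameters are of this local type and $d=2$, it spreads according to the density $\cos^2(\pi s/2)$, whatever the model, provided that a mild non-degeneracy condition holds. If all parameters are local and $d\ge3$, it does not spread at all. Its mass stays in a window of bounded length, and even the number of its support points can remain bounded. On the other hand, the Berger-Bernardo criterion for the location yields the uniform distribution for any number of nuisance parameters. All these statements concern global maximizers in the class of all designs, and to our knowledge they are the first limit theorems for either criterion.

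The setting is described in Section \ref{sec2}, and Section \ref{sec3} collects some facts on smoothed designs. In Section \ref{sec4} we prove the results for the Jeffreys prior. There we also show that the collapse is not caused by the large sample approximation from which the criterion is derived. Section \ref{sec5} treats the Berger-Bernardo prior. In Section \ref{sec6} we solve two further non-concave problems, namely the compartment model with two vaguely known rates and the sigmoid EMAX model.

\section{Non-informative priors on a large parameter space}\label{sec2}

Consider a model with a real explanatory variable $x$ and a parameter $\theta=(t,\beta)\in[-L,L]\times B$, where $B$ is a fixed compact set. We assume that the Fisher information at the point $x$ has the form $J(x-t,\beta)$, where $J$ is a continuous function with values in the nonnegative definite $k\times k$ matrices. A model for a dose or time $\tau>0$ with an unknown scale takes this form after the substitution $x=\log\tau$.

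A design is a probability measure $\xi$ on a compact interval $\mathcal X_L\supseteq[-L,L]$, which is otherwise arbitrary. Its information matrix and the Jeffreys criterion are
\begin{equation}\label{crit}
M(\xi,t,\beta)=\int J(x-t,\beta)\,\xi(dx),\qquad
\Phi_L(\xi)=\int_B\int_{-L}^L|M(\xi,t,\beta)|^{1/2}\,dt\,\nu(d\beta).
\end{equation}
In the original criterion $\nu$ is Lebesgue measure. We admit any finite measure $\nu\neq0$, so that factors not depending on the design can be absorbed, such as the contribution of an unknown error variance. The Jeffreys prior of $\xi$ is proportional to $|M|^{1/2}dt\,\nu(d\beta)$.

Since $\Phi_L$ is weakly continuous, it attains its maximum $\Phi_L^*$, which is also the supremum over all designs with finite support. The maximizers are called {\it optimal with respect to the Jeffreys prior}. We use \eqref{crit} for arbitrary finite measures as well. By homogeneity,
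\begin{equation}\label{hom}
\Phi_L(\eta)\le\eta(\R)^{k/2}\,\Phi_L^*
\end{equation}
for every finite measure $\eta$ on $\mathcal X_L$.

Throughout, $C$ and $c$ denote positive constants which do not depend on $L$, $\theta$ or the design and may change from line to line. We partition $J$ and $M$ into blocks $J_{ij}$ and $M_{ij}$ $(i,j=1,2)$, where $J_{11}$ has size $d\times d$ and $1\le d\le k$, and make the following assumptions.
\begin{itemize}
\item[(A1)] $\tr J_{11}(y,\beta)\le Ce^{-a|y|}$ for some $a>0$, and $A(\beta)=\int J_{11}(y,\beta)\,dy$ is positive definite for all $\beta\in B$.
\item[(A2)] If $d<k$, then $J_{22}(y,\beta)\to P_\pm(\beta)$ as $y\to\pm\infty$, uniformly in $\beta$, and $P_-(\beta)+P_+(\beta)$ is positive definite for all $\beta\in B$.
\end{itemize}
Thus $d$ parameters are {\it local}, in the sense that only observations near $t$ carry information on them. The other $k-d$ parameters describe plateaus of the response, such as a placebo effect or a maximal effect. For $u\in[0,1]$ we put
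\begin{equation}\label{psi}
\psi(u,\beta)=|A(\beta)|^{1/2}\,|uP_-(\beta)+(1-u)P_+(\beta)|^{1/2},\qquad
\psi(u)=\int_B\psi(u,\beta)\,\nu(d\beta),
\end{equation}
where the determinant of an empty matrix is $1$. The function $\psi$ is continuous on $[0,1]$ and positive on $(0,1)$.

The {\it rescaled design} $\bar\xi$ is the image of $\xi$ under the map $x\mapsto x/L$. Several of its limits have a common form. If $\chi$ is positive, continuous and integrable on $(0,1)$, we define the distribution function $F_\chi$ on $[-1,1]$ by
\begin{equation}\label{Fchi}
\int_0^{F_\chi(s)}\chi(u)\,du=\frac{1+s}{2}\int_0^1\chi(u)\,du .
\end{equation}

\section{Smoothed designs}\label{sec3}

The criterion depends on the design only through functions of the form
$$(\varphi\star\xi)(t)=\int\varphi(x-t)\,\xi(dx).$$
If $\kappa$ is a probability density, then $\kappa\star\xi$ is the density of $X-Y$ for independent $X\sim\xi$ and $Y\sim\kappa$. Since $Y/L\to0$, a sequence of designs and the sequence of smoothed designs have the same limits after rescaling. We write $e_\xi=e^{-a|\cdot|}\star\xi$. If $\xi(\R)\le1$, then (A1), (A2) and Fischer's inequality $|M|\le|M_{11}||M_{22}|$ give
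\begin{equation}\label{basic}
e_\xi\le1,\qquad\int e_\xi\,dt\le\frac2a,\qquad
\tr M_{11}\le Ce_\xi,\qquad|M|^{1/2}\le Ce_\xi^{d/2}.
\end{equation}
If $d=k$, we fix $L_0>1$ such that $\int_{|y|\le L_0-1}J\,dy\ge A/2$ for all $\beta$, where matrices are compared in the Loewner order. For $L\ge L_0$ the uniform design on $[-L,L]$ then satisfies
\begin{equation}\label{unif}
M(\xi,t,\beta)\ge\frac{A(\beta)}{4L}\qquad(|t|\le L-L_0+1).
\end{equation}

\begin{lemma}\label{lem1}\mbox{}
\begin{itemize}
\item[(a)] Let $\rho$ be a probability density on $[-1,1]$ which is continuous on $(-1,1)$, let $F$ be its distribution function, and let $\xi_L^\rho$ be the design with density $\rho(x/L)/L$. If $|s|<1$ and $|\varphi(y)|\le Ce^{-c|y|}$, then, as $L\to\infty$,
$$L\,(\varphi\star\xi_L^\rho)(Ls)\to\rho(s)\int\varphi,\qquad
L^{d}\,|M(\xi_L^\rho,Ls,\beta)|\to\rho(s)^d\,\psi^2(F(s),\beta).$$
\item[(b)] Let $F_L$ be absolutely continuous distribution functions which converge to a nondecreasing function $F$ at its continuity points. Then every weak limit point $g$ of $(F_L')^{1/2}$ in $L^2[-1,1]$ satisfies $0\le g\le(F')^{1/2}$ a.e.
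\item[(c)] If $F:[-1,1]\to[0,1]$ is nondecreasing and $\chi\ge0$ is continuous on $[0,1]$, then $\int_{-1}^1\chi(F)F'\,ds\le\int_0^1\chi$. If moreover $\chi>0$ on $(0,1)$ and $\chi(F)F'=\frac12\int_0^1\chi$ a.e., then $F=F_\chi$ on $(-1,1)$.
\end{itemize}
\end{lemma}

\pf (a) We have $L(\varphi\star\xi_L^\rho)(Ls)=\int\varphi(y)\rho(s+y/L)\,dy$. Dominated convergence applies on the set $|y|\le L(1-|s|)/2$, and the rest of the integral is exponentially small. The block $J_{12}$ decays exponentially, because $J\ge0$ and $J_{22}$ is bounded. Hence $LM_{11}\to\rho(s)A$, $M_{12}=O(1/L)$ and $M_{22}\to F(s)P_-+(1-F(s))P_+$, which gives the second limit.

(b) For continuity points $s<s'$, weak lower semicontinuity of the norm yields $\int_s^{s'}g^2\le F(s')-F(s)$. The assertion follows by differentiation.

(c) Put $Q(u)=\int_0^u\chi$. The function $Q\circ F$ is nondecreasing and has derivative $\chi(F)F'$ a.e., which proves the inequality. Under the additional assumption we obtain $Q(F(s))\ge\frac{1+s}2Q(1)$ and $Q(1)-Q(F(s))\ge\frac{1-s}2Q(1)$, so both are equalities. \eop

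\section{Optimal designs with respect to the Jeffreys prior}\label{sec4}

By Lemma \ref{lem1}(a), a design which is spread over the whole range has a criterion value of order $L^{1-d/2}$, while a fixed design has a value of order $1$. This suggests a threshold at $d=2$. We begin with one local parameter. Note that the total number $k$ of parameters is arbitrary here, so that the criterion need not be concave.

\begin{theorem}\label{thm1}
If $d=1$, then $(\Phi_L^*)^2/(2L)\to\int_0^1\psi^2(u)\,du$. If $\Phi_L(\xi_L)/\Phi_L^*\to1$, then $\bar\xi_L$ converges weakly to the distribution $F_{\psi^2}$.
\end{theorem}

\pf For $\rho=F_{\psi^2}'$, Lemma \ref{lem1}(a) and Fatou's lemma give
$$\liminf L^{-1/2}\Phi_L(\xi_L^\rho)\ge\int_{-1}^1\psi(F_{\psi^2})\rho^{1/2}\,ds=\Bigl(2\int_0^1\psi^2\Bigr)^{1/2}.$$
Now let $\xi_L$ be arbitrary designs. By Helly's theorem we may assume that the distribution functions of $\bar\xi_L$ converge to a nondecreasing function $F$ at its continuity points. For fixed $\beta$, the function $s\mapsto LM_{11}(\xi_L,Ls,\beta)/A(\beta)$ is the density of a rescaled smoothed design, so its distribution function $F_L$ also converges to $F$. Moreover, $M_{22}(\xi_L,Ls,\beta)$ converges boundedly and a.e.\ to $F(s)P_-+(1-F(s))P_+$. Fischer's inequality gives
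$$L^{-1/2}\int_{-L}^L|M|^{1/2}\,dt\le\int_{-1}^1\bigl(F_L'(s)\,A(\beta)\,|M_{22}(\xi_L,Ls,\beta)|\bigr)^{1/2}ds .$$
The right-hand side is bounded uniformly in $\beta$, and by Lemma \ref{lem1}(b) its upper limit is at most $\int_{-1}^1\psi(F,\beta)(F')^{1/2}ds$. We integrate over $\beta$ and use the Cauchy-Schwarz inequality and Lemma \ref{lem1}(c) to obtain
$$\limsup\frac{\Phi_L(\xi_L)}{L^{1/2}}\le\int_{-1}^1\psi(F)(F')^{1/2}ds
\le\Bigl(2\int_{-1}^1\psi^2(F)F'\,ds\Bigr)^{1/2}\le\Bigl(2\int_0^1\psi^2\Bigr)^{1/2}.$$
This proves the first assertion. If $\Phi_L(\xi_L)/\Phi_L^*\to1$, there is equality throughout. Then $\psi^2(F)F'=\frac12\int_0^1\psi^2$ a.e., and $F=F_{\psi^2}$ by Lemma \ref{lem1}(c). \eop

\begin{example}\label{ex1}
Let $G(y)=1/(1+e^{-y})$, assume homoscedastic normal errors, and let $\theta_1$ be bounded away from $0$. On the logarithmic scale the EMAX model $\theta_0+\theta_1\tau/(\tau+\theta_2)$ becomes $\theta_0+\theta_1G(x-t)$ with $t=\log\theta_2$. Here $k=3$, $d=1$ and $\psi^2(u)\propto u(1-u)$. Solving \eqref{Fchi} we find the limiting distribution function
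$$F(s)=\frac12+\sin\Bigl(\frac13\arcsin s\Bigr),\qquad-1\le s\le1 .$$
The model $\theta_0+\theta_1e^{-\tau/\theta_2}$ has the same limit. For the Michaelis-Menten model $\theta_1\tau/(\tau+\theta_2)$ we obtain $F(s)=1-\sqrt{(1-s)/2}$, and for the exponential decay $\theta_1e^{-\tau/\theta_2}$ we obtain $F(s)=\sqrt{(1+s)/2}$. If $k=1$, the limit is uniform.
\end{example}

In the critical case $k=d=2$ all designs $\xi_L^\rho$ are optimal to first order, and the limit is selected by a term of order $L^{-2}$. We define a real function $\kappa(y,\beta)$ and a complex function $h(y,\beta)$ by
\begin{equation}\label{kh}
A^{-1/2}JA^{-1/2}=\begin{pmatrix}\kappa+\operatorname{Re}h&\operatorname{Im}h\\
\operatorname{Im}h&\kappa-\operatorname{Re}h\end{pmatrix}.
\end{equation}
Then $|h|\le\kappa$, $\int\kappa\,dy=1$ and $\int h\,dy=0$. We put
$$m(\beta)=\int y\,h(y,\beta)\,dy,\qquad V_0=\int_B|A|^{1/2}\,d\nu,\qquad V_1=\int_B|A|^{1/2}|m|^2\,d\nu .$$
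Note that $m(\beta)=0$ only if the matrix $\int yJ(y,\beta)\,dy$ is a multiple of $A(\beta)$.

\begin{theorem}\label{thm2}
If $k=d=2$ and $V_1>0$, then
\begin{equation}\label{exp2}
\Phi_L^*=V_0-\frac{\pi^2V_1}{2L^2}+o(L^{-2}).
\end{equation}
If $\Phi_L(\xi_L)\ge\Phi_L^*-o(L^{-2})$, then $\bar\xi_L$ converges weakly to the distribution with density $\cos^2(\pi s/2)$ on $[-1,1]$. The distribution of $t/L$ under the Jeffreys prior of $\xi_L$ has the same limit.
\end{theorem}

This density minimizes the Fisher information for location among all distributions on $[-1,1]$ [see Huber (1974)]. It also appears as the asymptotically least favourable prior for a bounded normal mean [see Bickel (1981)]. The proof shows that the loss in the Jeffreys criterion is asymptotically a multiple of the Fisher information of the design itself.

\medskip
\pf For fixed $\beta$ put $r=\kappa\star\xi$ and $z=h\star\xi$, so that $|M|=|A|(r^2-|z|^2)$. Since $\int r=1$, we have $V_0-\Phi_L(\xi)=\int_B|A|^{1/2}\Delta\,d\nu$, where
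\begin{equation}\label{Delta}
\Delta=\int_{|t|>L}r\,dt+\int_{-L}^L\Bigl(r-\sqrt{r^2-|z|^2}\Bigr)dt .
\end{equation}
With the convention $0/0=0$, the last integrand lies between $|z|^2/(2r)$ and $|z|^2/r$.

We first consider the design $\xi_L^\rho$ with $\rho=v^2$, where $v(s)=\cos(\pi s/2)$ on $[-1,1]$ and $v=0$ elsewhere. As $\rho$ vanishes quadratically at $\pm1$, the first integral in \eqref{Delta} is at most $CL^{-3}\int|y|^3\kappa\,dy$. Put
\begin{align*}
\tilde r(s)&=Lr(Ls)=\int\kappa(y)\,v^2(s+y/L)\,dy,\\
\tilde z(s)&=Lz(Ls)=\int h(y)\{v^2(s+y/L)-v^2(s)\}\,dy .
\end{align*}
The function $v$ is Lipschitz continuous on $\R$, so the expression in braces is bounded in modulus by $C\{v(s+y/L)|y|/L+y^2/L^2\}$. The Cauchy-Schwarz inequality gives $|\tilde z|\le C(\tilde r^{1/2}/L+L^{-2})$. Using this bound if $\tilde r\ge L^{-2}$, and $|\tilde z|\le\tilde r$ otherwise, we obtain $|\tilde z|^2/\tilde r\le CL^{-2}$. For $|s|<1$ we have $\tilde r\to\rho$ and $L\tilde z\to m\rho'$. By dominated convergence,
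$$L^2\Delta\to\frac{|m|^2}{2}\int_{-1}^1\frac{(\rho')^2}{\rho}\,ds=\frac{\pi^2|m|^2}{2},$$
and $L^2\Delta$ is bounded uniformly in $\beta$. This proves ``$\ge$'' in \eqref{exp2}.

For an arbitrary design, \eqref{Delta} and $|z|\le r$ imply
\begin{equation}\label{Dlow}
2\Delta\ge\int_{|t|>L}r\,dt+\int_\R\frac{|z|^2}{r}\,dt .
\end{equation}
Let $\varphi\in C_c^\infty(\R)$ be real. A Taylor expansion gives, uniformly in $\xi$ and $\beta$,
$$\int\varphi(t/L)z(t)\,dt=-\frac mL\int\varphi'\,d\bar\xi+O(L^{-2}),\qquad
\int\varphi^2(t/L)r(t)\,dt=\int\varphi^2\,d\bar\xi+O(L^{-1}).$$
We integrate the inequality $|z|^2/r\ge2\operatorname{Re}(\bar\omega z)-|\omega|^2r$ with $\omega(t)=-m\varphi(t/L)/L$ and obtain
\begin{equation}\label{dual}
L^2\bigl(V_0-\Phi_L(\xi)\bigr)\ge\frac{V_1}2\int(2\varphi'-\varphi^2)\,d\bar\xi-O(L^{-1}).
\end{equation}

Now let $\Phi_L(\xi_L)\ge\Phi_L^*-o(L^{-2})$. By the first term in \eqref{Dlow}, the designs $\bar\xi_L$ are tight and every limit point $\eta$ is concentrated on $[-1,1]$. For $0<\lambda<\pi$ the function $\varphi_\lambda(s)=\lambda\tan(\lambda s/2)$ is smooth in a neighbourhood of $[-1,1]$ and satisfies $2\varphi_\lambda'-\varphi_\lambda^2=\lambda^2$. Inserting a smooth extension into \eqref{dual} and letting $\lambda\uparrow\pi$ proves ``$\le$'' in \eqref{exp2}. It also follows from \eqref{dual} that
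$$\int(2\varphi'-\varphi^2)\,d\eta\le\pi^2\qquad\text{for all }\varphi\in C_c^\infty(\R).$$
On $[-1,1]$ we may choose $\varphi$ nondecreasing, bounded by $1$ in modulus, and arbitrarily steep at $\pm1$. Hence $\eta$ has no atoms at $\pm1$. Next take $\varphi=\varphi_\lambda+\eps\chi$ with $\chi\in C_c^\infty(-1,1)$, let $\lambda\uparrow\pi$, and then let $\eps\to0$ from both sides. Since $\varphi_\pi=-\rho'/\rho$, this gives
$$0=\int(\chi'-\varphi_\pi\chi)\,d\eta=\int(\chi\rho)'\,\frac{d\eta}{\rho}.$$
Thus $d\eta/\rho$ is a multiple of Lebesgue measure on $(-1,1)$, and $\eta$ has density $\rho$. The assertion on the prior follows because $|M|^{1/2}1_{\{|t|\le L\}}$ and $|A|^{1/2}r$ have $L^1$-distance $V_0-\Phi_L(\xi_L)\to0$. \eop

\begin{example}\label{ex2}
Consider a binary response with success probability $H(\beta(x-t))$, where $H$ is the inverse of the logit, probit or complementary log-log link and $\beta\in[b_1,b_2]\subset(0,\infty)$. Here $J=\omega(\beta y)(-\beta,y)^T(-\beta,y)$ with $\omega=(H')^2/\{H(1-H)\}$. A relation $\int yJ\,dy=y_0A$ would imply $\int(y-y_0)^2\omega(\beta y)\,dy=0$. Therefore $V_1>0$, and the limit is $\cos^2(\pi s/2)$ for each link and each range of slopes. For the logit link, \eqref{exp2} reads
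$$\Phi_L^*=\frac{\pi}{\sqrt3}\int_{b_1}^{b_2}\Bigl(1-\frac{\pi^4}{6\beta^2L^2}\Bigr)\frac{d\beta}{\beta}+o(L^{-2}).$$
\end{example}

We now turn to three or more local parameters. By \eqref{basic} the criterion is then bounded even for $L=\infty$. We include this case, with $\mathcal X_\infty=\R$ and $\Phi_\infty^*=\sup\Phi_\infty$. The proof of part (1) below is a quantitative form of the strict subadditivity argument of Lions (1984).

\begin{theorem}\label{thm3}
Let $k=d\ge3$ and $L_0\le L\le\infty$.
\begin{itemize}
\item[(1)] For every $\eps\in(0,\frac12)$ there exist $D,\delta>0$, independent of $L$, such that every design with $\Phi_L(\xi)\ge(1-\delta)\Phi_L^*$ has mass at least $1-2\eps$ within distance $D$ of any of its medians.
\item[(2)] Every optimal design $\xi_L$ with median $c_L$ satisfies, for all $x\ge0$, $t\in\R$ and $\beta\in B$,
\begin{align}
\xi_L(\{y:|y-c_L|\ge x\})&\le Ce^{-ax},\label{tail}\\
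\|M(\xi_L,t,\beta)\|&\le C(1+|t-c_L|)\,e^{-a|t-c_L|}.\label{Mtail}
\end{align}
\item[(3)] As $L\to\infty$ we have $\Phi_L^*\to\Phi_\infty^*$. The optimal designs, centred at $c_L$ and not rescaled, are tight, and each of their limit points maximizes $\Phi_\infty$.
\end{itemize}
\end{theorem}

\pf By \eqref{unif}, the uniform design on $[-L_0,L_0]$ shows that $\Phi_L^*\ge c_0>0$. For nonnegative definite matrices $X,Y$, differentiation of $s\mapsto|X+sY|$ gives $|X+Y|-|X|\le\|X+Y\|^{k-1}\tr Y$. Since $k\ge3$, it follows from \eqref{basic} that every decomposition $\xi=\eta+\zeta$ of a design into two measures satisfies
\begin{equation}\label{split}
|M(\xi,t,\beta)|^{1/2}\le|M(\eta,t,\beta)|^{1/2}+C\,e_\zeta(t)^{1/2}\,e_\xi(t).
\end{equation}
We shift the design, the design space and the range of $t$ so that the median is $0$.

For a proof of (1), let $D=2n^2$ and suppose that $\xi([D,\infty))\ge\eps$. The interval $(0,D)$ contains an interval $(x_0-n,x_0+n)$ of mass at most $1/n$. Let $\xi_-$ and $\xi_+$ be the restrictions of $\xi$ to $(-\infty,x_0)$ and $[x_0,\infty)$, and put $p=\xi_-(\R)\in[\frac12,1-\eps]$. For $t\le x_0$ we have $e_{\xi_+}(t)\le1/n+e^{-an}$, and for $t>x_0$ the same bound holds for $e_{\xi_-}(t)$. From \eqref{split} and \eqref{hom} we obtain
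$$\Phi_L(\xi)\le\bigl\{p^{k/2}+(1-p)^{k/2}\bigr\}\Phi_L^*+Cn^{-1/2}
\le\bigl\{\sqrt{1-\eps}+Cn^{-1/2}\bigr\}\Phi_L^* .$$
For large $n$ and small $\delta$ this contradicts $\Phi_L(\xi)\ge(1-\delta)\Phi_L^*$. The left tail is treated in the same way.

For a proof of (2), let $\xi=\xi_L$ and define
$$T(x)=\xi([x,\infty)),\qquad H(x)=\int e^{-a(x-y)_+/2}\,\xi(dy).$$
Let $\zeta$ be the restriction of $\xi$ to $[x,\infty)$ and $\eta=\xi-\zeta$. By \eqref{hom}, $\Phi_L(\xi)-\Phi_L(\eta)\ge c_0T(x)$. On the other hand, $e_\zeta(t)\le T(x)e^{-a(x-t)_+}$ and $(x-t)_+\ge(x-y)_+-|y-t|$, so that \eqref{split} yields
$$\Phi_L(\xi)-\Phi_L(\eta)\le CT(x)^{1/2}\iint e^{-a(x-t)_+/2}e^{-a|y-t|}\,dt\,\xi(dy)\le CT(x)^{1/2}H(x).$$
Hence $T\le C_1H^2$ with a constant $C_1$ independent of $L$. The function $H$ is positive and Lipschitz continuous, and $H'=-\frac a2(H-T)$ a.e. Consequently,
$$\Bigl(\frac1H\Bigr)'\ge\frac a2\Bigl(\frac1H-C_1\Bigr),$$
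which means that $(1/H(x)-C_1)e^{-ax/2}$ is nondecreasing. By (1) there is an $x_1>0$, independent of $L$, with $H(x_1)\le T(x_1/2)+e^{-ax_1/4}\le1/(2C_1)$. For $x\ge x_1$ it follows that $1/H(x)\ge C_1e^{a(x-x_1)/2}$, and thus $T(x)\le C_1^{-1}e^{-a(x-x_1)}$. Together with the same argument for the left tail this proves \eqref{tail}. Summation over unit intervals gives $e_\xi(t)\le C\sum_{j\in\mathbb Z}e^{-a|j|-a|t-j|}$, which implies \eqref{Mtail}.

Finally, $\Phi_L^*\le\Phi_\infty^*$, and for every design $\xi$ on $\R$ we have $\Phi_L^*\ge\Phi_L(\xi|_{[-L,L]})\uparrow\Phi_\infty(\xi)$. Hence $\Phi_L^*\to\Phi_\infty^*$. The centred optimal designs are tight by \eqref{tail}. Since $\Phi_\infty$ is translation invariant, it is at least $\Phi_L^*$ at these designs. The bound \eqref{Mtail} permits passage to the limit, which proves (3). \eop

Comparing \eqref{Mtail} with \eqref{unif}, we see that the uniform design has a larger information matrix than the optimal design for all $t$ outside a set of length $O(\log L)$. In this sense the optimal design behaves like a locally optimal one, however large the parameter range is. Under two further conditions its support does not grow either.
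\begin{itemize}
\item[(A3)] The functions $J(\cdot,\beta)$ have holomorphic extensions to a fixed strip around $\R$, which are bounded uniformly in $\beta$.
\item[(A4)] There is a $b<(k-1)a$ with the following property. For all $D,\eps>0$ there is a $c>0$ such that $\lambda_{\min}(M(\eta,t,\beta))\ge ce^{-b|t|}$ for all $t,\beta$ and all measures $\eta$ on $[-D,D]$ with $\eta(\R)\le1$ and $\Phi_\infty(\eta)\ge\eps$.
\end{itemize}

\begin{theorem}\label{thm4}
Let $k=d\ge3$ and assume (A3) and (A4). Then the diameter of the support and the number of support points of the optimal designs are bounded uniformly in $L\ge L_0$.
\end{theorem}

\pf Shift again so that $c_L=0$. By \eqref{tail} and \eqref{split} there is a fixed $D$ such that $\Phi_\infty(\xi_L|_{[-D,D]})\ge c_0/2$. Hence $M=M(\xi_L,t,\beta)$ is positive definite, and by (A4) and \eqref{Mtail},
$$\bigl\||M|^{1/2}M^{-1}\bigr\|\le\|M\|^{(k-1)/2}\lambda_{\min}(M)^{-1/2}\le Ce^{-c|t|}.$$
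Consider the function
$$g_L(x)=\frac1{k\Phi_L^*}\iint|M|^{1/2}\tr\{M^{-1}J(x-t,\beta)\}\,dt\,\nu(d\beta),$$
where the integral extends over the shifted parameter space. Differentiating the criterion in the direction of a one-point design gives $g_L\le1$ on the design space, which is the necessary condition of Firth and Hinde (1997b). Since $\int g_L\,d\xi_L=1$, we have $g_L=1$ on the support of $\xi_L$.

The bound above and (A1) show that $g_L(x)\to0$ as $|x|\to\infty$, uniformly in $L$. Thus all supports lie in a fixed compact interval. By (A3) the functions $g_L$ are holomorphic and uniformly bounded in a strip. If the number of support points were unbounded, the theorems of Montel and Hurwitz would give a sequence of these functions converging to the constant $1$. This contradicts the uniform decay. \eop

\begin{example}\label{ex3}
Theorem \ref{thm3} applies to normal regression with a Gaussian peak $\beta_1\exp\{-\beta_2(x-t)^2\}$, where $\beta_1,\beta_2$ lie in compact subsets of $(0,\infty)$. It also applies to the compartment model $\theta_0(e^{-\theta_1\tau}-e^{-\theta_2\tau})$ with a vaguely known time scale. Here $t=-\log\theta_1$, the parameters $\theta_0$ and $\theta_2/\theta_1$ lie in compact subsets of $(0,\infty)$ and $(1,\infty)$, and $a=2$.

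For Theorem \ref{thm4}, consider two independent binary responses with parallel logistic curves $G(\beta_1(x-t))$ and $G(\beta_1(x-t)-\beta_2)$, where $\beta_1\in[b_1,b_2]$ and $b_2<2b_1$. Assumption (A1) holds for every $a<b_1$, and (A3) is clear. The measures $\eta$ in (A4) form a weakly compact set, and each of them has at least two support points because $J$ has rank $2$. Therefore, for $v\in\R^3$,
$$v^TM(\eta,t,\beta)v\ge ce^{-b_2|t|}\int\bigl\{(v_2(x-t)-\beta_1v_1)^2+v_3^2\bigr\}\eta(dx)
\ge\frac{ce^{-b_2|t|}}{1+t^2}\|v\|^2 .$$
Thus (A4) holds with $b_2<b<2a$. For one logistic curve the optimal designs fill the whole range by Example \ref{ex2}, whereas for two parallel curves they have a bounded number of support points.
\end{example}

The criterion \eqref{crit} is a large sample approximation, and one might suspect that the collapse disappears if the range is large compared with the sample size. We conclude this section by showing that it does not. Consider the observations
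\begin{equation}\label{normal}
Y_i=\mu(x_i-t,\beta)+W_i\qquad(i=1,\dots,N)
\end{equation}
with independent standard normal errors $W_i$, and let $\xi_N$ be the empirical distribution of $x_1,\dots,x_N$. We assume that $B\subset\R^{k-1}$ is a compact box with nonempty interior, that $\nu$ is Lebesgue measure, and that different parameters give different mean functions. We also assume that $\mu$ is twice continuously differentiable, and that $\mu(y,\beta)$ and its first and second derivatives are bounded by $Ce^{-a|y|/2}$. Let $U_L(\xi_N)$ be the supremum, over all priors on $[-L,L]\times B$, of the expected Kullback-Leibler distance between posterior and prior.

For independent identically distributed observations and a compact parameter set, an expansion of the following type is due to Clarke and Barron (1994). We need an upper bound which is uniform over all designs, including degenerate ones, and over an unbounded range. For this purpose we combine their Jeffreys mixture with a covering argument as in Yang and Barron (1999).

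\begin{theorem}\label{thm5}
Consider the model \eqref{normal} with $k=d\ge3$, and let $L=L_N\to\infty$ at an arbitrary rate. Then
\begin{equation}\label{cap}
\sup_{\xi_N}U_L(\xi_N)=\frac k2\log\frac{N}{2\pi e}+\log\Phi_\infty^*+o(1).
\end{equation}
Exact designs which attain this value up to $o(1)$ satisfy $\Phi_\infty(\xi_N)\to\Phi_\infty^*$ and are tight after centring at their medians.
\end{theorem}

\pf Put $\gamma_N=(N/2\pi e)^{k/2}$. We first show that, uniformly in $\xi_N$ and $L$,
\begin{equation}\label{capup}
\exp U_L(\xi_N)\le\gamma_N\{\Phi_\infty(\xi_N)+o(1)\}.
\end{equation}
Let $\mathbf m(\theta)\in\R^N$ be the mean vector and $p_\theta$ the density of the observations. The numbers $e_j=e_{\xi_N}(j)$, $j\in\mathbb Z$, satisfy $\sum_je_j\le C$. On the cell $[j,j+1)\times B$, the map $\mathbf m$ and its first two derivatives have norm at most $C(Ne_j)^{1/2}$. Fix $\eps\in(0,1)$. We call $\theta$ {\it regular} if it lies in a cell with $e_j>\eps^2$, if $\beta$ has distance at least $\eps^3$ from $\partial B$, and if $\lambda_{\min}(M(\xi_N,\theta))\ge\eps^6$.

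We cover the image of the other parameters under $\mathbf m$ by balls of a fixed radius $C_0$. One ball suffices for all cells with $Ne_j\le1$. A cell with $1/N<e_j\le\eps^2$ needs at most $C(Ne_j)^{k/2}\le C\eps N^{k/2}e_j$ balls. There remain at most $C\eps^{-2}$ cells, and in each of them the layer near $\partial B$ needs $C(\eps^3+N^{-1/2})N^{k/2}$ balls. Divide such a cell into $CN^{k/4}$ boxes of diameter at most $N^{-1/4}$. If a box contains a point with $\lambda_{\min}(M)<\eps^6$, then on this box $\mathbf m$ is within bounded distance of an affine map whose singular values are at most $CN^{1/2}$, the smallest being at most $\eps^3N^{1/2}$. Such a box needs $CN^{(k-1)/4}(1+\eps^3N^{1/4})$ balls. Altogether, $C\eps N^{k/2}$ balls suffice for $N\ge N(\eps)$.

Let $n_1,n_2,\dots$ be the normal densities with identity covariance matrix whose means are the centres of these balls, and put
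$$q=\gamma_N\int_{\R\times B}p_{\theta}\,|M(\xi_N,\theta)|^{1/2}\,d\theta+e^{C_0^2/2}\sum_in_i .$$
The mutual information is at most the largest Kullback-Leibler distance from $p_\theta$ to any fixed probability density. Hence
$$U_L(\xi_N)\le\log\int q+\sup_\theta\E_\theta\log\frac{p_\theta}{q},\qquad
\int q\le\gamma_N\{\Phi_\infty(\xi_N)+C\eps\}.$$
If $\theta$ is not regular, the expectation is at most $0$ because of the second term of $q$. If $\theta$ is regular, we restrict the first term to the points $\theta'=\theta+(NM(\xi_N,\theta))^{-1/2}v$ with $\|v\|\le D$. Then $\mathbf m(\theta')-\mathbf m(\theta)=\Gamma v+\varrho_v$, where $\Gamma^T\Gamma=I_k$ and $\|\varrho_v\|=O(N^{-1/2})$, uniformly for fixed $\eps$ and $D$. With $Z=\Gamma^TW\sim\mathcal N(0,I_k)$ this gives
$$\frac{q(Y)}{p_\theta(Y)}\ge\frac{1-o(1)}{(2\pi e)^{k/2}}\int_{\|v\|\le D}\exp\bigl(Z^Tv-\|v\|^2/2+W^T\varrho_v\bigr)\,dv .$$
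By Jensen's inequality the logarithm of the integral is at least
$$\log\int_{\|v\|\le D}\exp(Z^Tv-\|v\|^2/2)\,dv+W^T\bar\varrho(Z),$$
where $\bar\varrho(Z)$ is an average of the vectors $\varrho_v$ with weights depending only on $Z$. The second term has expectation $O(N^{-1/2})$, since $\E[W|Z]=\Gamma Z$. The expectation of the first term increases to $\frac k2\log(2\pi e)$ as $D\to\infty$. Letting $N\to\infty$, then $D\to\infty$ and then $\eps\to0$ proves \eqref{capup}.

For the lower bound, choose $K$ and a design $\xi$ with finite support such that $\Phi_K(\xi)>\Phi_\infty^*-\eps$. By (A1), identifiability and compactness, we may add finitely many points of small mass so that the vector of means at the support points is an injective function on $\Theta=[-K,K]\times B$ with injective derivative. This function is then bi-Lipschitz. Round $\xi$ to an exact design $\xi_N$, let $p$ be the Jeffreys prior of $\xi$ on $\Theta$, and let $\hat\theta$ be the least squares estimator in $\Theta$. Replacing the posterior by the normal density with mean $\hat\theta$ and covariance matrix $(NM(\xi,\hat\theta))^{-1}$ can only decrease the expected log-ratio with $p$. Therefore
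$$U_L(\xi_N)\ge\frac k2\log\frac N{2\pi}+\log\Phi_K(\xi)+\frac12\E\log\frac{|M(\xi,\hat\theta)|}{|M(\xi,\theta)|}
-\frac N2\E\bigl[(\hat\theta-\theta)^TM(\xi,\hat\theta)(\hat\theta-\theta)\bigr].$$
By the bi-Lipschitz property, $N\|\hat\theta-\theta\|^2$ is bounded by a constant times a $\chi^2$ variable with a fixed number of degrees of freedom. Together with the asymptotic normality of $\hat\theta$ at interior points, this shows that the last two terms converge to $0$ and $-k/2$. This proves \eqref{cap}. The last assertion follows from \eqref{capup} and Theorem \ref{thm3}(1) with $L=\infty$. \eop

\section{Optimal designs with respect to the Berger-Bernardo prior}\label{sec5}

We now show that the collapse is avoided if the location is treated as the parameter of interest. Let $k=d\ge2$, let the first row and column of $M$ correspond to $t$, and let $M_{\beta\beta}$ be the matrix obtained by deleting them. With the Schur complement $S=|M|/|M_{\beta\beta}|$, the criterion of Burghaus and Dette (2013) on an interval $I$ is
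\begin{equation}\label{BB}
\Psi_I(\xi)=\int_I\phi(\xi,t)\,dt,\qquad
\phi(\xi,t)=\exp\biggl\{\frac{\int_B|M_{\beta\beta}|^{1/2}\log S\,d\nu}{2\int_B|M_{\beta\beta}|^{1/2}\,d\nu}\biggr\}.
\end{equation}
The integrals over $B$ extend over the set where $|M_{\beta\beta}|>0$, and we put $\phi=0$ if the denominator vanishes. Let $\Psi_L^*$ be the supremum of $\Psi_{[-L,L]}$ over all designs. We need the following identifiability condition.
\begin{itemize}
\item[(A5)] There is an $n_0$ such that $\sum_{i=1}^{n_0}J(y_i,\beta)$ is positive definite for all distinct $y_1,\dots,y_{n_0}$ and all $\beta\in B$.
\end{itemize}
It holds with $n_0=3$ for all models in Examples \ref{ex2} and \ref{ex3}.

\begin{theorem}\label{thm6}
Let $k=d\ge2$ and assume (A5). If $\Psi_{[-L,L]}(\xi_L)/\Psi_L^*\to1$, then $\bar\xi_L$ converges weakly to the uniform distribution on $[-1,1]$.
\end{theorem}

\pf The conditional prior of $\beta$ depends on the design and can be sensitive to very small masses. The main step is to show that nevertheless
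\begin{equation}\label{dec}
\Psi_I(\xi)-\Psi_I(\xi|_I)=o(L^{1/2}),
\end{equation}
uniformly over all designs $\xi$ and intervals $I\subseteq[-L,L]$. Since $S\le\|M\|\le Ce_\xi$, a set $E\subseteq I$ contributes at most $C(\mathrm{Leb}(E)\int_Ee_\xi\,dt)^{1/2}$ to either term. Fix $D\ge3$, and call a cell $[j,j+1)$ {\it heavy} if its mass under $\xi$ is at least $L^{-2}$. We discard three subsets of $I$.
\begin{itemize}
\item[(i)] The points within distance $L^{1/2}$ of an endpoint of $I$ contribute $O(L^{1/4})$.
\item[(ii)] Let $E$ be the set of $t$ for which no heavy cell meets $[t-D,t+D]$. Then $\int_Ee_\xi\,dt\le C(L^{-1}+e^{-aD})$, so the contribution is at most $C(1+Le^{-aD})^{1/2}$.
\item[(iii)] Let $E$ be the set of $t$ for which some heavy cell meets $[t-D,t+D]$, while $[t-D^2,t+D^2]$ contains fewer than $2n_0$ heavy cells. An interval of length $D^2/2$ meets $E$ in a set of measure at most $2n_0(2D+1)$. The contribution is therefore at most $C(L/D+D)^{1/2}$.
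\end{itemize}
For each remaining $t$ and large $L$, the interval $[t-D^2,t+D^2]$ lies in $I$ and contains $n_0$ heavy cells with mutual distances at least $1$. By (A5) and compactness, $\lambda_{\min}(M(\xi|_I,t,\beta))\ge c_DL^{-2}$ for all $\beta$, where $c_D>0$. The mass outside $I$ changes $M$ by at most $Ce^{-a\sqrt L}$ in norm. Hence
$$M(\xi|_I,t,\beta)\le M(\xi,t,\beta)\le(1+\delta_L)M(\xi|_I,t,\beta),\qquad\delta_L=O(L^2e^{-a\sqrt L}).$$
It follows that $S$ and $|M_{\beta\beta}|$ change by factors $1+O(\delta_L)$, while $|\log S|=O(\log L)$. Thus $\phi(\xi,t)=(1+o(1))\phi(\xi|_I,t)$ uniformly for these $t$. Since $\Psi_I(\xi|_I)\le CL^{1/2}$, we obtain \eqref{dec} by letting $L\to\infty$ and then $D\to\infty$.

Now fix $n$ and divide $[-L,L)$ into half-open intervals $I_1,\dots,I_n$ of equal length. Let $\sigma_L$ be the supremum of $\Psi_{I_i}$ over the probability measures on $I_i$. By translation invariance it does not depend on $i$. As $\Psi_I(p\eta)=p^{1/2}\Psi_I(\eta)$ for $p\ge0$, relation \eqref{dec} gives
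$$\Psi_{[-L,L]}(\xi_L)\le\sigma_L\sum_{i=1}^n\xi_L(I_i)^{1/2}+o(L^{1/2}).$$
Applied to an equal mixture of nearly optimal measures on $I_1,\dots,I_n$, it also gives $\Psi_L^*\ge n^{1/2}\sigma_L-o(L^{1/2})$. Finally, $\Psi_L^*\ge cL^{1/2}$ by \eqref{unif}. Consequently $\liminf\sum_i(\xi_L(I_i)/n)^{1/2}\ge1$, and the inequality
$$\sum_{i=1}^n\bigl(\xi_L(I_i)^{1/2}-n^{-1/2}\bigr)^2\le2-2\sum_{i=1}^n(\xi_L(I_i)/n)^{1/2}$$
shows that $\xi_L(I_i)\to1/n$ for all $i$. Since $n$ is arbitrary, the assertion follows. \eop

\section{The compartment and the sigmoid EMAX model}\label{sec6}

We return to the Jeffreys prior. Section \ref{sec4} does not cover models with several vaguely known scales, or models with $2\le d<k$. We have no general theorem for these two classes, but we solve an important example of each. In both cases the errors are normal and homoscedastic, and the key step is a bound on $|M|$ which holds for every design and is sharp for slowly varying ones.

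Consider first the compartment model $\theta_0(e^{-\theta_1\tau}-e^{-\theta_2\tau})$, where now both $t_1=-\log\theta_1$ and $t_2=-\log\theta_2$ vary in $[-L,L]$. With $v_i=e^{x-t_i}$ and
$$f=(e^{-v_1}-e^{-v_2},\ 2v_1e^{-v_1},\ 2v_2e^{-v_2})^T,\qquad M=\int ff^T\,d\xi,$$
the criterion is, up to a constant factor, $\Phi_L(\xi)=\int_{-L}^L\int_{-L}^L|M|^{1/2}\,dt_1dt_2$. The restriction $\theta_1<\theta_2$ would only halve it. Let $\lambda$ be the largest eigenvalue in the problem
\begin{equation}\label{eig}
\int_0^1|u-u'|^{1/2}g(u')\,du'=\lambda g(u),\qquad\int_0^1g^2=1 .
\end{equation}
The kernel is symmetric, continuous and positive off the diagonal. Hence $\lambda$ is positive and simple, and $g$ can be chosen continuous and strictly positive on $[0,1]$.

\begin{theorem}\label{thm7}
In the compartment model, $\Phi_L(\xi)\le2\lambda L$ for every $L$ and every design $\xi$, and $\Phi_L^*/(2L)\to\lambda$. If $\Phi_L(\xi_L)/\Phi_L^*\to1$, then $\bar\xi_L$ converges weakly to the distribution $F_{g^2}$.
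\end{theorem}

\pf For $0<v_1\le v_2$ we have
\begin{equation}\label{ineq}
(e^{-v_1}-e^{-v_2})^2\le\int_{v_1}^{v_2}4ve^{-2v}\,dv .
\end{equation}
Indeed, the right-hand side minus the left-hand side has derivative $2e^{-2v_2}(1+2v_2-e^{v_2-v_1})$ with respect to $v_2$, so it first increases and then decreases. It vanishes at $v_2=v_1$ and tends to $2v_1e^{-2v_1}>0$ as $v_2\to\infty$.

Consider the probability density $\kappa(y)=4e^{2y}\exp(-2e^y)$, and put $r=\kappa\star\xi$ and $R(t)=\int_{-\infty}^tr$. The last two diagonal entries of $M$ are $r(t_1)$ and $r(t_2)$, and by \eqref{ineq} the first is at most $|R(t_1)-R(t_2)|$. With $F_L(s)=R(Ls)$, Hadamard's inequality gives $\Phi_L(\xi)\le L\,\mathcal E(F_L)$, where
$$\mathcal E(F)=\int_{-1}^1\int_{-1}^1\bigl\{|F(s)-F(s')|\,F'(s)F'(s')\bigr\}^{1/2}\,ds\,ds' .$$

We maximize $\mathcal E$ over all nondecreasing $F:[-1,1]\to[0,1]$ by the method of Schur's test. Let $\sigma$ be the image of the measure $F'(s)\,ds$ under $F$. By Lemma \ref{lem1}(c), $\sigma$ is bounded above by Lebesgue measure on $[0,1]$. The inequality
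\begin{equation}\label{amgm}
2\{F'(s)F'(s')\}^{1/2}\le F'(s)\frac{g(F(s))}{g(F(s'))}+F'(s')\frac{g(F(s'))}{g(F(s))}
\end{equation}
and \eqref{eig} yield
$$\mathcal E(F)\le\int_{-1}^1\frac1{g(F(s))}\int_0^1|F(s)-u|^{1/2}g(u)\,\sigma(du)\,ds\le2\lambda ,$$
with equality for $F=F_{g^2}$. Conversely, suppose that $\mathcal E(F)=2\lambda$. Then $\sigma$ is Lebesgue measure, so the sets $\{F<\frac12\}$ and $\{F\ge\frac12\}$ both have positive measure. There is equality in \eqref{amgm} for almost all $s$ in the first set and $s'$ in the second. Hence $g^2(F)F'$ is a.e.\ constant, and the constant is $\frac12\int g^2d\sigma=\frac12$. By Lemma \ref{lem1}(c), $F=F_{g^2}$ on $(-1,1)$.

Now let $F=F_{g^2}$ and $\rho=F'$, which is bounded. For the design $\xi_L^\rho$ and $(t_1,t_2)=(Ls,Ls')$ with $s\ne s'$ in $(-1,1)$, the entries $m_{ij}$ of $M$ satisfy
$$m_{11}\to|F(s)-F(s')|,\qquad Lm_{22}\to\rho(s),\qquad Lm_{33}\to\rho(s'),$$
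while $m_{12},m_{13}=O(1/L)$ and $m_{23}=o(1/L)$. By Fatou's lemma, $\liminf\Phi_L(\xi_L^\rho)/L\ge\mathcal E(F)=2\lambda$.

Finally, let $\Phi_L(\xi_L)/L\to2\lambda$. Along a subsequence, $F_L$ converges to a nondecreasing function $F$ at its continuity points and $(F_L')^{1/2}$ converges weakly in $L^2[-1,1]$. Then $\{F_L'(s)F_L'(s')\}^{1/2}$ converges weakly and $|F_L(s)-F_L(s')|^{1/2}$ converges strongly in $L^2([-1,1]^2)$. Lemma \ref{lem1}(b) gives $2\lambda\le\lim\mathcal E(F_L)\le\mathcal E(F)$, and therefore $F=F_{g^2}$. \eop

Thus the optimal design for the compartment model collapses if only the time scale is vaguely known (Example \ref{ex3}), but spreads if this is the case for both rates.

Our last example is the sigmoid EMAX model $\theta_0+\theta_1G(\beta(x-t))$ with a Hill coefficient $\beta\in[b_1,b_2]\subset(0,\infty)$, for which $k=4$ and $d=2$. Put $w=G(1-G)$ and $\alpha^2=18/(\pi^2-6)$. The density $6w^2$ has the characteristic function
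\begin{equation}\label{cf}
|\Gamma(2+i\omega)|^2=\prod_{n\ge2}(1+\omega^2/n^2)^{-1}
\end{equation}
and variance $(\pi^2-6)/3$. Hence the first two components of
$$f(y)=\bigl(\sqrt6\,w(y),\ \alpha yw(y),\ G(y),\ 1-G(y)\bigr)^T$$
are orthonormal in $L^2(\R)$. If $\xi^\beta$ denotes the image of $\xi$ under $x\mapsto\beta x$, the criterion is, up to a constant factor,
$$\Phi_L(\xi)=\int_{b_1}^{b_2}\Lambda(\xi^\beta,\beta L)\,\frac{d\beta}{\beta},\qquad
\Lambda(\xi,L)=\int_{-L}^L|(ff^T\star\xi)(t)|^{1/2}\,dt .$$

\begin{theorem}\label{thm8}
Let $\chi(u)=\{u(1-u)\}^{-1/4}$, $q=\int_0^1\chi$ and $\gamma=(10+\alpha^2)/8$. In the sigmoid EMAX model,
$$\Phi_L^*=\frac\pi8\log\frac{b_2}{b_1}-\frac{\gamma q^2}{2L}\Bigl(\frac1{b_1}-\frac1{b_2}\Bigr)+o(L^{-1}).$$
If $\Phi_L(\xi_L)\ge\Phi_L^*-o(L^{-1})$, then $\bar\xi_L$ converges weakly to the distribution $F_\chi$.
\end{theorem}

\pf We first study $\Lambda$. Let $M=ff^T\star\xi$ be partitioned into $2\times2$ blocks, and put
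$$\kappa=\tfrac12(f_1^2+f_2^2),\qquad r=\kappa\star\xi,\qquad z=\tfrac12(f_1+if_2)^2\star\xi .$$
Let $K$ and $R$ be the distribution functions of $\kappa$ and $r$, and $\Pi=R(1-R)$. Then $K\star\xi=1-R$ and $|M_{11}|=r^2-|z|^2$. The determinant $V=|M_{22}|$ is the variance of $G(X-t)$ for $X\sim\xi$.

As a function of $u=G(y)$, the function $K$ has the derivative $w(3+\alpha^2y^2/2)$. This is at least $3u(1-u)$, and it is at most $3/2$ because $\alpha^2<5$ and $\cosh y\ge\frac56y^2$. On an interval of length $\ell$ the increment of $K$ is therefore at least $\max(\frac32\ell^2-\ell^3,\frac32\ell-\frac12)\ge\ell^2$. For independent $X,X'\sim\xi$ we obtain
$$2V=\E\{G(X-t)-G(X'-t)\}^2\le\E|K(X-t)-K(X'-t)|\le2\Pi,$$
where the last step uses $|p-p'|\le p+p'-2pp'$ for $p,p'\in[0,1]$. By Fischer's inequality,
\begin{equation}\label{del}
\delta(t):=\Pi^{1/2}r-|M|^{1/2}1_{\{|t|\le L\}}\ge\Pi^{1/2}\frac{|z|^2}{2r},\qquad
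\Delta:=\int\delta\,dt=\frac\pi8-\Lambda(\xi,L).
\end{equation}

Next we expand $\delta$ at points $|t|\le L$ where
\begin{equation}\label{reg}
r/\Pi=o(1),\qquad\varphi\star\xi=\Bigl(\int\varphi+o(1)\Bigr)r
\end{equation}
holds for the six functions $\varphi=G-K,\ G^2-K,\ f_1f_3,\ f_1f_4,\ f_2f_3,\ f_2f_4$. Their integrals are $0,-1,\frac{\sqrt6}2,\frac{\sqrt6}2,\frac\alpha2,-\frac\alpha2$. It follows that $V=\Pi-(1+o(1))r$ and $M_{22}=\operatorname{diag}(1-R,R)+O(r)$. For the Schur complement $S=M_{11}-M_{12}M_{22}^{-1}M_{21}$ this gives
$$\frac12\tr S=r-\Bigl(\frac{6+\alpha^2}{8}+o(1)\Bigr)\frac{r^2}{\Pi}.$$
Since $|M|=V|S|$, we obtain
\begin{equation}\label{loc}
\delta=(\gamma+o(1))\frac{r^2}{\Pi^{1/2}}+V^{1/2}\Bigl(\frac12\tr S-|S|^{1/2}\Bigr),
\end{equation}
where the last term is nonnegative.

Consider the design $\xi_L^\rho$ with $F=F_\chi$ and $\rho=F'=\frac q2\{F(1-F)\}^{1/4}$. With $\sigma=1-|s|$ we have $F(1-F)\asymp\sigma^{4/3}$, $\rho\asymp\sigma^{1/3}$ and $\rho'/\rho=O(1/\sigma)$. For exponentially decaying $\varphi$ it follows, uniformly for $\sigma\ge L^{-2/3}$, that
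$$(\varphi\star\xi_L^\rho)(Ls)=\frac{\rho(s)}L\Bigl\{\int\varphi+O\Bigl(\frac1{L\sigma}\Bigr)\Bigr\}.$$
In particular, $R(Ls)=F(s)+O(r)$, $r/\Pi\asymp1/(L\sigma)$ and $z=O(r^2/\Pi)$. Thus \eqref{reg} holds and both eigenvalues of $S$ are $r+O(r^2/\Pi)$. The last term in \eqref{loc} is then $O(r^3/\Pi^{3/2})$, and $\delta=(\gamma+o(1))q^2/(4L^2)$. For the remaining $t$ we have $\Pi=O(L^{-8/9})$, and the integral of $\Pi^{1/2}r$ over these points is $O(L^{-4/3})$. Hence $L\Delta\to\gamma q^2/2$ for this design.

Now let $\xi_L$ be any sequence of designs with $\Delta\to0$. By \eqref{del} and the Cauchy-Schwarz inequality, $\|z\|_1^2\le2\Delta\int r\,\Pi^{-1/2}dt=2\pi\Delta\to0$. The functions $\varphi\in L^1(\R)$ with $\|\varphi\star\xi_L\|_1\to0$ form a closed translation invariant subspace. It contains $f_1f_2\propto yw^2$, whose Fourier transform vanishes only at $0$ by \eqref{cf}. We use the following form of Wiener's theorem [see Rudin (1962), Section 7.2]: if the Fourier transforms of a closed translation invariant subspace of $L^1(\R)$ have no common zero other than $0$, then the subspace contains every function with integral $0$. It follows that
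$$\Bigl\|\varphi\star\xi_L-r\int\varphi\Bigr\|_1\to0\quad\text{for all }\varphi\in L^1(\R),\qquad
\sup r\le\|\kappa'\star\xi_L\|_1\to0 .$$
The map $R$ transforms $r\,dt$ into Lebesgue measure on $[0,1]$, and $\int_{|t|>L}\Pi^{1/2}r\,dt\le\Delta$. By Markov's inequality there are therefore sets $E_L\subseteq[-L,L]$ with $\int_{E_L}r\,dt\to1$ on which \eqref{reg} holds uniformly. The function $H(t)=\int_0^{R(t)}\chi$ satisfies $H'=r\Pi^{-1/4}$ and $\int_{E_L}H'\,dt\to q$. By \eqref{loc},
$$L\Delta\ge(\gamma+o(1))\,L\int_{E_L}(H')^2dt\ge\frac{\gamma+o(1)}2\Bigl(\int_{E_L}H'\,dt\Bigr)^2\to\frac{\gamma q^2}2 .$$
Thus $\liminf L\Delta\ge\gamma q^2/2$ for every sequence of designs. If $L\Delta\to\gamma q^2/2$, then $LH'(Ls)1_{E_L}(Ls)\to q/2$ in $L^2[-1,1]$. In this case $H(Ls)\to q(1+s)/2$, which means that $\bar\xi_L$ converges to $F_\chi$.

It remains to integrate over $\beta$. We have $(\xi_L^\rho)^\beta=\xi_{\beta L}^\rho$, so this design attains the asserted value of $\Phi_L^*$, and Fatou's lemma shows that no design does better. If $\Phi_L(\xi_L)\ge\Phi_L^*-o(L^{-1})$, then along any subsequence
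$$\liminf\beta L\bigl\{\pi/8-\Lambda(\xi_L^\beta,\beta L)\bigr\}=\gamma q^2/2\qquad\text{for almost all }\beta .$$
Fixing one such $\beta$, we obtain a further subsequence along which $\bar\xi_L$ converges to $F_\chi$. This completes the proof. \eop

\section*{References}
\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}\setlength{\itemsep}{0pt}}
\item Berger, J.\,O. and Bernardo, J.\,M. (1992). On the development of reference priors. In {\it Bayesian Statistics 4}, 35--60. Oxford University Press.
\item Bickel, P.\,J. (1981). Minimax estimation of the mean of a normal distribution when the parameter space is restricted. {\it Annals of Statistics}, 9:1301--1309.
\item Bornkamp, B. (2012). Functional uniform priors for nonlinear modeling. {\it Biometrics}, 68:893--901.
\item Braess, D. and Dette, H. (2007). On the number of support points of maximin and Bayesian optimal designs. {\it Annals of Statistics}, 35:772--792.
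\item Burghaus, I. and Dette, H. (2013). Optimal designs for nonlinear regression models with respect to non-informative priors. arXiv:1311.0835.
\item Chaloner, K. and Larntz, K. (1989). Optimal Bayesian design applied to logistic regression experiments. {\it Journal of Statistical Planning and Inference}, 21:191--208.
\item Chaloner, K. and Verdinelli, I. (1995). Bayesian experimental design: a review. {\it Statistical Science}, 10:273--304.
\item Chernoff, H. (1953). Locally optimal designs for estimating parameters. {\it Annals of Mathematical Statistics}, 24:586--602.
\item Clarke, B.\,S. and Barron, A.\,R. (1994). Jeffreys' prior is asymptotically least favorable under entropy risk. {\it Journal of Statistical Planning and Inference}, 41:37--60.
\item Dowty, J.\,G. (2014). Volumes of logistic regression models with applications to model selection. arXiv:1408.0881.
\item Firth, D. and Hinde, J.\,P. (1997a). On Bayesian $D$-optimum design criteria and the equivalence theorem in non-linear models. {\it Journal of the Royal Statistical Society, Ser.\ B}, 59:793--797.
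\item Firth, D. and Hinde, J.\,P. (1997b). Parameter neutral optimum design for non-linear models. {\it Journal of the Royal Statistical Society, Ser.\ B}, 59:799--811.
\item Huber, P.\,J. (1974). Fisher information and spline interpolation. {\it Annals of Statistics}, 2:1029--1033.
\item Lions, P.-L. (1984). The concentration-compactness principle in the calculus of variations. The locally compact case, part 1. {\it Annales de l'Institut Henri Poincar\'e, Analyse Non Lin\'eaire}, 1:109--145.
\item Polson, N.\,G. (1992). On the expected amount of information from a non-linear model. {\it Journal of the Royal Statistical Society, Ser.\ B}, 54:889--895.
\item Rudin, W. (1962). {\it Fourier Analysis on Groups}. Interscience, New York.
\item Yang, Y. and Barron, A. (1999). Information-theoretic determination of minimax rates of convergence. {\it Annals of Statistics}, 27:1564--1599.
\end{list}

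\end{document}
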